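\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\,|\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\pa}{\mathcal{I}}
\newcommand{\pj}{\mathcal{J}}
\newcommand{\wpa}{\widehat{\mathcal{I}}}
\newcommand{\tpa}{\widetilde{\mathcal{I}}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\amin}{\underline{a}}
\newcommand{\dhsq}{d_H^{2}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\textbf{A counting proof of the convergence rate\\ of random irregular histograms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

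\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Simensen, Christensen and Hjort that the Bayesian irregular histogram estimates a positive H\"older continuous density at the minimax Hellinger rate, up to a logarithmic factor. The estimator has only finitely many possible values, and its likelihood is never smaller than the marginal likelihood. These two facts reduce the theorem to Jensen's inequality and a count, so that no tests, sieves, covering numbers or small-ball probabilities are needed. The same argument gives consistency and bounds the expected number of bins. It also yields the rate for the default prior of the method, which the original theorem does not cover.
\end{abstract}

\section{Introduction}

A histogram is only as good as its bins, and a natural way of choosing them is to place a Dirichlet prior on the bin probabilities and compare partitions by their marginal likelihoods. \citet{hall1988} analyzed this rule for bins of equal width, and \citet{rissanen1992} proposed a version with unequal widths. Penalized likelihood offers an alternative \citep{rozenholc2010}. More recently, \citet{simensen2026} put a prior on all partitions with cut points in a fine grid, selected the partition of highest posterior probability, and estimated the density by its posterior mean on that partition. Their main theorem bounds the squared Hellinger risk of this estimator by a multiple of $(n/\log n)^{-2\alpha/(2\alpha+1)}$ when the true density is positive and $\alpha$-H\"older continuous, with $\alpha$ unknown.

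Their proof adapts the posterior contraction theory of \citet{ghosal2000}, following the treatment of regular histograms by \citet{scricciolo2007}. It has five lemmas, and it draws on the existence of exponentially powerful tests, the bracketing entropy of the simplex, a small-ball estimate for the Dirichlet distribution and a high-probability lower bound for the marginal likelihood. General theorems on the posterior within a selected model call for much the same ingredients. Theorem~3.1 of \citet{zhanggao2020} assumes tests, a sieve and a prior mass bound. Corollary~3.3 of \citet{zhang2006} avoids tests, but needs a cover by upper brackets and a bound on a resolvability term. For the related problem of a greedily grown tree partition, \citet{sha2026} obtain contraction rates by analyzing the individual splits under an identifiability condition.

The proof given here starts from the observation that the theorem concerns a point estimate, so that posterior contraction need not be established at all. The estimate is determined by a partition and a vector of bin counts, and therefore belongs to a finite list of densities that is known before the data are seen. By convexity, its likelihood is at least the marginal likelihood, which is what the selection rule makes large. A density from a short list with a large likelihood must be close to the truth. Written out, the proof has two short lemmas, and uses nothing beyond Dirichlet conjugacy, the multinomial theorem and Jensen's inequality.

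The individual tools are old. The risk bound for a countable list of densities is due to \citet{barron1991}, and we use the form of the argument given by \citet{li1999}; see \citet{brinda2018} for general penalties. It has been applied to piecewise constant estimators that are quantized by design, for instance by \citet{kolaczyk2004} and \citet{nembe2026}. Enumerating count vectors is the method of types \citep{csiszar1998}. Our upper bound on the marginal likelihood comes from the harmonic mean identity of \citet{newton1994}, and our lower bound is a crude form of the redundancy bounds of universal coding \citep{krichevsky1981}. The control of the number of bins is a version in expectation of the familiar fact that sets of very small prior mass receive little posterior mass \citep{barron1999}. What we add is that these tools apply to the Bayes histogram estimator exactly as it is defined, and that together they prove the whole theorem.

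Section~\ref{sec:model} recalls the model and the estimator. Section~\ref{sec:asymptotics} states the results on consistency and on the convergence rate, and Section~\ref{sec:discussion} comments on their scope. All proofs are in the appendix, beginning with that of the main result, Theorem~\ref{thm:rate}.

\section{The Bayesian irregular histogram}\label{sec:model}

The model is that of \citet{simensen2026}. Fix a nonrandom grid $0=\tau_{n,0}<\tau_{n,1}<\dots<\tau_{n,k_n}=1$, with largest spacing $\Delta_n=\max_j(\tau_{n,j}-\tau_{n,j-1})$. Let $\Pn_{n,k}$ consist of the $\binom{k_n-1}{k-1}$ partitions $\pa=(\pa_1,\dots,\pa_k)$ of $[0,1]$ into $k$ intervals with endpoints in the grid, and let $\Pn_n=\bigcup_{k=1}^{k_n}\Pn_{n,k}$. A partition and a probability vector $\btheta=(\theta_1,\dots,\theta_k)$ determine the density $f_{\pa,\btheta}$ that equals $\theta_j/|\pa_j|$ on $\pa_j$. The prior is
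\begin{equation*}
k\sim p_n(k),\qquad \pa\ba k\sim\mathrm{Unif}(\Pn_{n,k}),\qquad \btheta\ba\pa\sim\mathrm{Dir}(a_1,\dots,a_k),
\end{equation*}
so that $p_n(\pa)=p_n(k)/\binom{k_n-1}{k-1}$. The nonrandom parameters $a_j>0$ are allowed to vary with $\pa$ and $n$. We write $a=\sum_j a_j$ and $\amin(\pa)=\min(1,a_1,\dots,a_k)$.

Let $\bN=(N_1,\dots,N_k)$ be the bin counts of a sample $\bx=(x_1,\dots,x_n)$. For a density $g$ on $[0,1]$, we abbreviate its likelihood by $g(\bx)=\prod_{i=1}^n g(x_i)$. With the rising factorial $(b)_m=b(b+1)\cdots(b+m-1)$ and $(b)_0=1$, the marginal likelihood of a partition is
\begin{equation}\label{eq:marginal}
p(\bx\ba\pa)=\int f_{\pa,\btheta}(\bx)\,p(\btheta\ba\pa)\,\dd\btheta=\frac{1}{(a)_n}\prod_{j=1}^k\frac{(a_j)_{N_j}}{|\pa_j|^{N_j}},
\end{equation}
and the posterior mean of the density given the partition is
\begin{equation}\label{eq:estimator}
\widehat f_{\pa}=f_{\pa,\widehat{\btheta}},\qquad \widehat\theta_j=\frac{a_j+N_j}{a+n}.
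\end{equation}
Let $\wpa$ maximize $p_n(\pa)\,p(\bx\ba\pa)$ over $\Pn_n$, with ties broken by any measurable rule, and let $\widehat k$ be its number of bins. The \emph{Bayes histogram estimator} is $\widehat f_{\wpa}$.

\section{Asymptotic results}\label{sec:asymptotics}

From now on the observations are independent with density $f_0$ on $[0,1]$, and $\E$ denotes expectation under this law. The loss is $\dhsq(f_0,g)=\int(\sqrt{f_0}-\sqrt g)^2$, and $K(f_0,g)=\int f_0\log(f_0/g)$ is the Kullback--Leibler divergence.

We compare $\wpa$ with nearly regular partitions. If $s$ is a positive integer with $s\Delta_n\le 1/2$, replace each point $l/s$, $0\le l\le s$, by the smallest grid point that is at least as large. No point moves by more than $1/(2s)$, so this defines a partition
\begin{equation}\label{eq:rounded}
\pj_{n,s}\in\Pn_{n,s}\quad\text{with all bin widths between } 1/(2s) \text{ and } 2/s.
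\end{equation}

\subsection{Consistency}

We begin with the counterpart of Theorem~1 of \citet{simensen2026}, which we prove in Section~\ref{subsec:consistency_proof}.

\begin{theorem}\label{thm:consistency}
Let $\int f_0\log f_0<\infty$, and assume the following.
\begin{enumerate}
\item[$(i)$] $k_n=o(n)$ and $\max_{k\le k_n}|\log p_n(k)|=o(n)$.
\item[$(ii)$] All Dirichlet parameters lie in $(0,\Sigma]$, for a constant $\Sigma$.
\item[$(iii)$] $\Delta_n\to0$.
\item[$(iv)$] For each $\delta>0$ there are partitions $\pj^{(n)}\in\Pn_n$, defined for large $n$, with a bounded number of bins, each of width at most $\delta$, such that $\log\amin(\pj^{(n)})=o(n)$.
\end{enumerate}
Then $\E\,\dhsq(f_0,\widehat f_{\wpa})\to0$.
\end{theorem}

The assumption on $f_0$ is weaker than the original one, that $\int f_0^r<\infty$ for some $r>1$. Condition $(iv)$ does not appear in the original statement, but the original proof bounds the $a_j$ below by a constant along such a sequence of partitions. Example~\ref{ex:small} shows that it cannot simply be omitted. By \eqref{eq:rounded} with $s$ fixed, it follows from $(iii)$ whenever the parameters depend only on $k$, and whenever $a_j=a\int_{\pa_j}g_0$ for a fixed $a$ and a positive density $g_0$. These cases include both of the examples given by \citet{simensen2026}.

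\subsection{Convergence rate}

For $\alpha\in(0,1]$, we call $f_0$ $\alpha$-H\"older continuous if $|f_0(x)-f_0(y)|\le L_0|x-y|^\alpha$ on $[0,1]$ for some constant $L_0$. Put $\epsilon_n=(n/\log n)^{-\alpha/(2\alpha+1)}$.

\begin{theorem}\label{thm:rate}
Let $f_0$ be strictly positive and $\alpha$-H\"older continuous, and assume the following.
\begin{enumerate}
\item[$(i)$] For positive constants $D_1,D_2,d_1,d_2$ and all $k\le k_n$,
\begin{equation*}
D_1k^{-d_1k}\le p_n(k)\le D_2k^{-d_2k}.
\end{equation*}
\item[$(ii)$] For positive constants $\sigma,\Sigma$, the Dirichlet parameters of every partition with $k$ bins lie in $[\sigma/k,\Sigma]$.
\item[$(iii)$] The grid satisfies $k_n=\bigO(n)$, $n^\gamma=\bigO(k_n)$ for every $\gamma\in(0,1)$, and $\Delta_n=\bigO(1/k_n)$.
\end{enumerate}
Then
\begin{equation*}
\E\,\dhsq\big(f_0,\widehat f_{\wpa}\big)=\bigO(\epsilon_n^2)
\qquad\text{and}\qquad
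\E\,\widehat k=\bigO\big((n/\log n)^{1/(2\alpha+1)}\big).
\end{equation*}
\end{theorem}

Section~\ref{subsec:rate_proof} contains the proof. The first conclusion is Theorem~2 of \citet{simensen2026}, with the same logarithmic factor. That theorem also assumes that the smallest grid spacing is at least a multiple of $1/k_n$, which we do not need. The bound on the number of bins arises as a step of the proof.

For practical use, \citet{simensen2026} recommend a uniform prior on $k$ together with $a_j=5|\pa_j|$. This choice violates both the upper bound in $(i)$ and the lower bound in $(ii)$. Changing one step of the proof, as we do in Section~\ref{subsec:default_proof}, shows that it attains the same rate.

\begin{theorem}\label{thm:default}
Let $f_0$ and the grid be as in Theorem~\ref{thm:rate}. If $p_n(k)=1/k_n$ and $a_j=a|\pa_j|$ for a constant $a>0$, then $\E\,\dhsq(f_0,\widehat f_{\wpa})=\bigO(\epsilon_n^2)$.
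\end{theorem}

\begin{remark}
The constants in the proofs of Theorems~\ref{thm:rate} and~\ref{thm:default} depend on $f_0$ only through $\alpha$, $L_0$ and a positive lower bound for $f_0$. Both results are therefore uniform over the corresponding classes of densities.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proofs use the maximality of $\wpa$ only once, to compare it with a single nonrandom partition. Theorems~\ref{thm:rate} and~\ref{thm:default} consequently hold for any data-dependent partition whose log posterior probability falls short of the maximum by $\bigO(n\epsilon_n^2)$ in expectation. We do not know whether the greedy search that \citet{simensen2026} use for large samples has this property. Like the original theorems, our results assume a known support and a nonrandom grid.

The two lemmas in the appendix use the fact that the bins are intervals only when the partitions are counted. They carry over to any finite family of partitions of a set of finite volume, such as tree partitions of a cube, once $\binom{k_n-1}{k-1}$ is replaced by the number of partitions with $k$ cells.

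\appendix
\renewcommand{\thesection}{Appendix \Alph{section}:}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs}

If $Z_m$ are finitely many positive random variables and $\widehat m$ is an index chosen from the data, then $Z_{\widehat m}\le\sum_m Z_m$, and Jensen's inequality gives
\begin{equation}\label{eq:select}
\E\log Z_{\widehat m}\le\log\sum_m\E Z_m.
\end{equation}
We also use that $\E\{q(\bx)/f_0(\bx)\}\le1$ for every probability density $q$ on $[0,1]^n$, and in particular for every marginal likelihood.

In all three theorems $\int f_0\log f_0<\infty$, so $\log f_0(\bx)$ is integrable. The marginal likelihoods, the estimates and the numbers of bins take finitely many values for each $n$, so the expectations below are finite. For a partition $\pj$, let $f_{0,\pj}$ be the density obtained by averaging $f_0$ over each bin.

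\subsection{Convergence rate}\label{subsec:rate_proof}

The first lemma bounds the marginal likelihood from both sides, for every sample.

\begin{lemma}\label{lem:sandwich}
For every $\pa\in\Pn_{n,k}$ and every probability vector $\btheta$,
\begin{equation*}
\{\amin(\pa)/n\}^k(en)^{-a}f_{\pa,\btheta}(\bx)\;\le\; p(\bx\ba\pa)\;\le\;\widehat f_{\pa}(\bx).
\end{equation*}
\end{lemma}

\begin{proof}
The function $\btheta\mapsto 1/f_{\pa,\btheta}(\bx)=\exp\{-\sum_jN_j\log(\theta_j/|\pa_j|)\}$ is convex. Bayes' rule and Jensen's inequality therefore give the upper bound:
\begin{equation*}
\frac{1}{p(\bx\ba\pa)}=\int\frac{p(\btheta\ba\bx,\pa)}{f_{\pa,\btheta}(\bx)}\,\dd\btheta\ge\frac{1}{f_{\pa,\widehat{\btheta}}(\bx)}.
\end{equation*}
For the lower bound, note that
\begin{equation*}
(a_j)_{N_j}\ge\frac{\amin(\pa)}{n}\,N_j!,\qquad
(a)_n\le n!\prod_{i=1}^n\Big(1+\frac ai\Big)\le n!\,(en)^a,\qquad
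\frac{\prod_jN_j!}{n!}\ge\prod_j\theta_j^{N_j}.
\end{equation*}
The first is trivial for $N_j=0$, and otherwise follows from $(a_j)_{N_j}\ge a_j(N_j-1)!$. The second uses $1+t\le e^t$ and $\sum_{i\le n}1/i\le\log(en)$. The third says that a multinomial probability is at most one. Substitute all three into \eqref{eq:marginal}.
\end{proof}

The second lemma is the argument of \citet{barron1991} and \citet{li1999}, applied to the list of all values that the estimator can take. Put
\begin{equation}\label{eq:count}
M_k=k_n\binom{k_n-1}{k-1}\binom{n+k-1}{k-1}\le\{k_n(n+1)\}^k.
\end{equation}

\begin{lemma}\label{lem:risk}
If $\tpa\in\Pn_n$ is any data-dependent partition, with $\widetilde k$ bins, then
\begin{equation*}
n\,\E\,\dhsq\big(f_0,\widehat f_{\tpa}\big)\le\E\log\frac{f_0(\bx)}{p(\bx\ba\tpa)}+2\,\E\log M_{\widetilde k}.
\end{equation*}
\end{lemma}

\begin{proof}
Take $\pa\in\Pn_{n,k}$ and a vector $\bnu$ of $k$ nonnegative integers with sum $n$. Let $g$ be the nonrandom density obtained by putting $\bnu$ in place of $\bN$ in \eqref{eq:estimator}, and define
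\begin{equation*}
Z_{\pa,\bnu}=\frac{1}{M_k}\,e^{n\dhsq(f_0,g)/2}\sqrt{\frac{g(\bx)}{f_0(\bx)}}.
\end{equation*}
By independence, the square root has expectation $(\int\sqrt{f_0g})^n=\{1-\dhsq(f_0,g)/2\}^n$, so $\E Z_{\pa,\bnu}\le1/M_k$. For each of the $k_n$ values of $k$ there are $M_k/k_n$ pairs $(\pa,\bnu)$, so these expectations sum to at most one. Apply \eqref{eq:select} to the pair formed by $\tpa$ and its observed counts, for which $g=\widehat f_{\tpa}$. This gives
\begin{equation*}
\E\bigg\{n\,\dhsq\big(f_0,\widehat f_{\tpa}\big)+\log\frac{\widehat f_{\tpa}(\bx)}{f_0(\bx)}-2\log M_{\widetilde k}\bigg\}\le0,
\end{equation*}
and $\widehat f_{\tpa}(\bx)\ge p(\bx\ba\tpa)$ by Lemma~\ref{lem:sandwich}.
\end{proof}

Since $p_n(\wpa)\le1$, the first term on the right of Lemma~\ref{lem:risk} for $\tpa=\wpa$ is at most
\begin{equation*}
\rho_n=\E\log\frac{f_0(\bx)}{p_n(\wpa)\,p(\bx\ba\wpa)},
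\end{equation*}
which is nonnegative by \eqref{eq:select}. Replacing $\wpa$ by a nonrandom $\pj\in\Pn_{n,s}$ can only decrease the denominator. Now $p_n(\pj)\ge p_n(s)k_n^{-s}$, and Lemma~\ref{lem:sandwich} bounds $p(\bx\ba\pj)$ below in terms of $f_{0,\pj}(\bx)$. If the Dirichlet parameters are at most $\Sigma$, we obtain
\begin{equation}\label{eq:rho}
\rho_n\le nK(f_0,f_{0,\pj})-\log p_n(s)+s\log\frac{nk_n}{\amin(\pj)}+\Sigma s\log(en).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $s=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$, so that
\begin{equation*}
ns^{-2\alpha}\le s\log n=\bigO(n\epsilon_n^2)\qquad\text{and}\qquad\log n=\bigO(\log s).
\end{equation*}
By $(iii)$ we have $s\Delta_n\to0$. Hence for large $n$ the partition $\pj=\pj_{n,s}$ of \eqref{eq:rounded} is defined, and $2\le s\le k_n$.

We first bound $\rho_n$. We have $|f_0-f_{0,\pj}|\le L_0(2/s)^\alpha$ and $f_{0,\pj}\ge\min f_0>0$, so the inequality $\log t\le t-1$ gives
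\begin{equation*}
K(f_0,f_{0,\pj})\le\int\frac{f_0^2}{f_{0,\pj}}-1=\int\frac{(f_0-f_{0,\pj})^2}{f_{0,\pj}}=\bigO(s^{-2\alpha}).
\end{equation*}
The last three terms of \eqref{eq:rho} are $\bigO(s\log n)$ by $(i)$, $(ii)$ and $k_n=\bigO(n)$. Therefore
\begin{equation}\label{eq:rho_rate}
\rho_n=\bigO(s\log n).
\end{equation}

Next we bound the number of bins. For $\pa\in\Pn_{n,k}$ let $Z_{\pa}=k^{d_2k/2}p_n(\pa)\,p(\bx\ba\pa)/f_0(\bx)$. By $(i)$,
\begin{equation*}
\sum_{\pa}\E Z_{\pa}\le\sum_{k\le k_n}k^{d_2k/2}p_n(k)\le D_2\sum_{k=1}^\infty k^{-d_2k/2}=:C<\infty,
\end{equation*}
so \eqref{eq:select} yields $(d_2/2)\,\E(\widehat k\log\widehat k)\le\rho_n+\log C$. Every $k\ge1$ satisfies $k\le s+(k\log k)/\log s$, as one sees by considering $k\le s$ and $k>s$ separately. Thus
\begin{equation*}
\E\,\widehat k\le s+\frac{2(\rho_n+\log C)}{d_2\log s}=\bigO(s).
\end{equation*}

Finally, Lemma~\ref{lem:risk} and \eqref{eq:count} give
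\begin{equation*}
n\,\E\,\dhsq\big(f_0,\widehat f_{\wpa}\big)\le\rho_n+2\log\{k_n(n+1)\}\,\E\,\widehat k=\bigO(s\log n)=\bigO(n\epsilon_n^2).\qedhere
\end{equation*}
\end{proof}

\subsection{The default prior}\label{subsec:default_proof}

A uniform prior on $k$ has no tail decay to exploit. Instead we use the price that the marginal likelihood pays for each nonempty bin.

\begin{proof}[Proof of Theorem~\ref{thm:default}]
Keep $s$ and $\pj$ from the preceding proof. Here $p_n(s)=1/k_n$, and the parameters of $\pj$ lie in $[a/(2s),a]$ by \eqref{eq:rounded}. Hence \eqref{eq:rho} again gives \eqref{eq:rho_rate}.

Let $\widehat k_+$ be the number of nonempty bins of $\wpa$. Let $q(\bx\ba\pa)$ be the marginal likelihood \eqref{eq:marginal} with every $a_j$ replaced by $sa_j$. We have $(sa_j)_{N_j}\ge s\,(a_j)_{N_j}$ whenever $N_j\ge1$, and
\begin{equation*}
\frac{(sa)_n}{(a)_n}\le s\prod_{i=1}^{n-1}\Big(1+\frac{sa}{i}\Big)\le s\,(en)^{sa}.
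\end{equation*}
It follows that $q(\bx\ba\wpa)\ge s^{\widehat k_+-1}(en)^{-sa}p(\bx\ba\wpa)$. The variables $Z_{\pa}=p_n(\pa)\,q(\bx\ba\pa)/f_0(\bx)$ have expectations summing to at most one, so \eqref{eq:select} gives
\begin{equation*}
(\E\,\widehat k_+-1)\log s\le\rho_n+sa\log(en),
\end{equation*}
and hence $\E\,\widehat k_+=\bigO(s)$.

Form $\tpa$ from $\wpa$ by merging each run of adjacent empty bins, so that $\widetilde k\le2\widehat k_++1$. An empty bin contributes the factor one to \eqref{eq:marginal}, and the estimate equals $a/(a+n)$ on it, whatever its width. Thus $p(\bx\ba\tpa)=p(\bx\ba\wpa)$ and $\widehat f_{\tpa}=\widehat f_{\wpa}$. By Lemma~\ref{lem:risk} and \eqref{eq:count},
\begin{equation*}
n\,\E\,\dhsq\big(f_0,\widehat f_{\wpa}\big)\le\rho_n+2\log\{k_n(n+1)\}\,(2\,\E\,\widehat k_++1)=\bigO(n\epsilon_n^2).\qedhere
\end{equation*}
\end{proof}

\subsection{Consistency}\label{subsec:consistency_proof}

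When $k_n=o(n)$, the whole list of possible estimates has $e^{o(n)}$ members, and no bound on $\widehat k$ is required.

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
For all $k\le k_n$,
\begin{equation*}
M_k\le k_n2^{k_n}\binom{n+k_n}{k_n}\le k_n\{2e(1+n/k_n)\}^{k_n}=e^{o(n)}.
\end{equation*}
By Lemma~\ref{lem:risk}, it remains to show that $\rho_n=o(n)$.

Along any sequence of interval partitions $\pj$ whose largest width tends to zero, Lebesgue's differentiation theorem gives $f_{0,\pj}\to f_0$ almost everywhere. Since $t\log t\ge-1/e$, Fatou's lemma gives $\liminf\int f_{0,\pj}\log f_{0,\pj}\ge\int f_0\log f_0$, and so
\begin{equation*}
0\le K(f_0,f_{0,\pj})=\int f_0\log f_0-\int f_{0,\pj}\log f_{0,\pj}\longrightarrow0.
\end{equation*}
Given $\eta>0$, there is thus a $\delta>0$ such that $K(f_0,f_{0,\pj})\le\eta$ whenever all bins of $\pj$ have width at most $\delta$. Apply \eqref{eq:rho} to the partitions $\pj^{(n)}$ of $(iv)$. Its last three terms are $o(n)$ by $(i)$, $(ii)$ and $(iv)$. Hence $\limsup\rho_n/n\le\eta$, and $\eta$ was arbitrary.
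\end{proof}

\begin{example}\label{ex:small}
Conditions $(i)$--$(iii)$ of Theorem~\ref{thm:consistency} alone do not imply consistency. Take $f_0(x)=x+1/2$, $k_n=\lceil\sqrt n\rceil$ and $p_n(k)=1/k_n$. Choose grids with spacings between $1/(2k_n)$ and $2/k_n$, no two of which share an interior point. Set $a_1=1$ for the partition with one bin, and $a_j=b=e^{-n^2}$ for all other partitions in $\Pn_n$. Any such partition determines $n$, so the parameters are functions of the partition alone.

With probability at least $1-k_ne^{-n/(4k_n)}$, every grid cell contains an observation. On this event, a partition with $k\ge2$ bins has $f_{\pa,\btheta}(\bx)\le(2k_n)^n\theta_1\theta_2$, and so
\begin{equation*}
p(\bx\ba\pa)\le(2k_n)^n\frac{b^2}{kb(kb+1)}\le(2k_n)^ne^{-n^2}.
\end{equation*}
For large $n$ this is less than $1/k_n$, the value of $p_n(\pa)\,p(\bx\ba\pa)$ for the partition with one bin. The estimate is therefore the uniform density with probability tending to one.
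\end{example}

\end{document}
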